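# Convergence of Misaligned Wireless Federated Learning, One User at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chang, Seif Eldin Mohamed and Tandon proved that over-the-air federated SGD converges on smooth non-convex losses without power alignment. We give a simpler proof of their main bound, with the same hypotheses and constants. Their proof, like the standard analysis of biased SGD, computes a second moment of the aggregated gradient. We remove this step by treating each round as an exact gradient step followed by one zero-mean move per user and one for the channel, and applying smoothness to each move. The same argument gives their bound for unbiased aggregation, with two corrections that we show to be necessary.**

***Index Terms*—Over-the-air computation, federated learning, biased SGD, non-convex optimization.**

## I. Introduction

In analog federated learning (FL), users transmit their gradients simultaneously, and a parameter server (PS) receives a noisy weighted sum. Power control can equalize the weights [2], but then the weakest link sets the signal level for everyone. Chang, Seif Eldin Mohamed and Tandon [1] showed that equal weights are unnecessary when the local gradients are i.i.d. Their main result [1, Theorem 2] gives an $\mathcal O(1/\sqrt T)$ rate for full power transmission whenever the receiver's scaling factor exceeds an explicit threshold.

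The proof in [1] is close to the analysis of biased SGD by Ajalloeian and Stich [3]. It introduces a bias vector, bounds its second moment by a double sum over users, and rewrites the descent inequality in terms of that vector. The shortest earlier route we know is the standard argument of Ghadimi and Lan [4], in the form given by Bottou, Curtis and Nocedal [5, Lemma 4.4]; see [6] for generalizations. That route needs no bias vector. It still applies smoothness to the whole update, so the second moment of the aggregate must be computed separately.

**Main Contributions:** We prove [1, Theorem 2] without that computation. The users transmit together, but the analysis can add their errors to the model one after another. Smoothness then bounds the cost of each error separately, and no product of two users' gradients appears. The complete proof, in the Appendix, uses no lemma or outside result. It also covers the unbiased case, where we correct the statement of [1, Theorem 1].

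Both ideas behind the proof come from elsewhere. Durmus, Majewski and Miasojedow [7, Section 3] separate a gradient step from a noise step in their analysis of Langevin sampling. Inserting independent summands one at a time is a classical device going back to Lindeberg. The version closest to ours is Nemirovski's proof of his moment inequality, presented in [8, Section 2.1]. We apply it to the loss itself instead of a squared norm.

## II. System Model

**Wireless Channel Model:** We use the model of [1]. In round $t=0,\dots,T-1$, the PS receives

$$\mathbf y_t=\sum_{k=1}^K h_{k,t}\mathbf x_{k,t}+\mathbf n_t,\tag{1}$$

where $\mathbf x_{k,t}\in\mathbb R^d$ is the signal of user $k$, whose power budget is $P_k$. The noise $\mathbf n_t\sim\mathcal N(\mathbf 0,N_0\mathbf I_d)$ is independent of the current model and local gradients. The bounds of [1] depend on the realized gains $h_{k,t}$, so we regard these as fixed.

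**Federated Learning Problem:** The global loss $F$ is bounded below by $F^*$ and need not be convex. It is $\mu$-smooth, which we use only in the form

$$F(\mathbf z+\mathbf u)\le F(\mathbf z)+\nabla F(\mathbf z)^\top\mathbf u+\frac\mu2\|\mathbf u\|^2\quad\text{for all }\mathbf z,\mathbf u.\tag{2}$$

Let $\mathbf w_t$ be the model in round $t$, let $\mathbf g_t=\nabla F(\mathbf w_t)$, and let $R=\mathbb E[F(\mathbf w_0)]-F^*<\infty$. Given $\mathbf w_t$, the local stochastic gradients $\mathbf g_{1,t},\dots,\mathbf g_{K,t}$ are independent, have norm at most $L$, and satisfy

$$\mathbb E[\mathbf g_{k,t}\mid\mathbf w_t]=\mathbf g_t,\qquad \mathbb E\big[\|\mathbf g_{k,t}-\mathbf g_t\|^2\mid\mathbf w_t\big]\le\epsilon\|\mathbf g_t\|^2.\tag{3}$$

In [1], the second condition is written in the equivalent form $\mathbb E[\|\mathbf g_{k,t}\|^2\mid\mathbf w_t]\le(1+\epsilon)\|\mathbf g_t\|^2$.

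## III. Main Results & Discussions

### A. Transmission Schemes

User $k$ chooses a power fraction $\alpha_{k,t}\in[0,1]$ and sends $\mathbf x_{k,t}=\sqrt{\alpha_{k,t}P_k}\,\mathbf g_{k,t}/L$. Its gradient arrives with weight $\psi_{k,t}=h_{k,t}\sqrt{\alpha_{k,t}P_k}/L$. The PS forms $\hat{\mathbf g}_t=\mathbf y_t/c_t$ for a deterministic $c_t>0$. With $a_{k,t}=\psi_{k,t}/c_t$, the update is

$$\mathbf w_{t+1}=\mathbf w_t-\eta\hat{\mathbf g}_t,\qquad \hat{\mathbf g}_t=\sum_{k=1}^K a_{k,t}\mathbf g_{k,t}+\frac{\mathbf n_t}{c_t}.\tag{4}$$

Two schemes are considered in [1].

1. *Alignment:* all the $\psi_{k,t}$ equal a common value $c_t^{\rm align}$, and $c_t=Kc_t^{\rm align}$.
2. *Full Power:* every $\alpha_{k,t}=1$, and $c_t=c_t^{\rm F.P.}$ is a design parameter.

For either scheme, define

$$s_t=\sum_{k=1}^K a_{k,t},\qquad q_t=\sum_{k=1}^K a_{k,t}^2,\qquad D=\mu d\sum_{t=0}^{T-1}\frac{N_0}{c_t^2}.\tag{5}$$

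We take $\sum_k\psi_{k,t}>0$, as [1] implicitly does. If this sum were zero, the threshold (7) below would be undefined. If it were negative, (7) would make the right side of (8) negative.

### B. Convergence Rate

The theorems are numbered as in [1]. The first concerns unbiased aggregation, where $c_t=\sum_k\psi_{k,t}$ and hence $s_t=1$.

**Theorem 1** (corrected form of [1, Theorem 1]). *If $s_t=1$ and $0<\eta\le 1/(\mu(1+\epsilon q_t))$ for all $t$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf g_t\|^2\le\frac1T\left(\frac{2R}{\eta}+\eta D\right).\tag{6}$$

The statement in [1] allows $\eta$ to reach $1/\mu$, and for the full power scheme it has $D/K^2$ in place of $D$. Example 1 shows that both must be changed. For alignment, (6) is exactly the bound printed in [1], and it applies whenever the learning rate prescribed there is at most $1/(\mu(1+\epsilon/K))$.

The main theorem allows biased aggregation and needs no correction.

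**Theorem 2** ([1, Theorem 2]). *Suppose that, for all $t$,*

$$c_t>c_{t,\rm LB}\triangleq\frac{\big(\sum_k\psi_{k,t}\big)^2+\epsilon\sum_k\psi_{k,t}^2}{2\sum_k\psi_{k,t}},\tag{7}$$

*and let $m_t=2s_t-s_t^2-\epsilon q_t$. Then, for every $0<\eta\le1/\mu$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf g_t\|^2\le\frac1{T\min_t m_t}\left(\frac{2R}{\eta}+\eta D\right).\tag{8}$$

At full power, (7) and (8) are equations (10) and (9) of [1], where the learning rate is $\eta=\min\{1/\mu,\sqrt{2R/D}\}$. For that choice, the parenthesis in (8) is at most $2\mu R+2\sqrt{2RD}$. The rate is therefore $\mathcal O(1/\sqrt T)$ when $c_t$ and $m_t$ stay bounded away from zero.

**Remark 1.** *To obtain (8) by the standard argument [5], one splits $\mathbb E\|\hat{\mathbf g}_t\|^2$ into a squared conditional mean and a variance, expands the variance, and cancels the user–user and user–noise cross terms. One then applies (2) and telescopes. Our proof consists only of applying (2) and telescoping. The standard argument is already short, and the saving is exactly its second-moment computation. In exchange, we use the independence of the users, which [1] assumes, where pairwise uncorrelated errors would suffice for [5].*

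**Remark 2.** *The second-moment computation is not hidden in our argument. The key inequality (9) uses no property of the function $\frac\mu2\|\mathbf u\|^2$. Its proof is unchanged if this function is replaced, in both (2) and (9), by any measurable $\omega(\mathbf u)\ge0$. Additivity of variances has no such extension. For example, if $\mathbf u_k=\pm\mathbf e_k$ are coordinate vectors with independent fair signs, then $\mathbb E\|\sum_k\mathbf u_k\|_1^2=K^2$, whereas $\sum_k\mathbb E\|\mathbf u_k\|_1^2=K$.*

## IV. Examples

Neither example is needed for the proof of the theorems.

**Example 1 (both corrections in Theorem 1 are needed).** The claim of [1, Theorem 1] is

$$\sum_{t=0}^{T-1}\mathbb E\|\mathbf g_t\|^2\le\frac{2R}{\eta}+\eta B,\qquad B=\frac{\mu d}{K^2}\sum_{t=0}^{T-1}\frac{N_0}{C_t^2},$$

for $\eta=\min\{1/\mu,\sqrt{2R/B}\}$. Here $C_t=c_t^{\rm align}$ for alignment and $C_t=\sum_k\psi_{k,t}$ for full power.

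Take $d=\mu=1$, $K=T=2$, $F(w)=1-\cos w$, $F^*=0$, $w_0=\delta>0$, $N_0=\delta^2$ and $\epsilon\in\{0,1\}$. Each user holds two samples with losses $(1\pm\sqrt\epsilon)F$ and draws one uniformly, so (3) holds. Let $L=2$, $h_{k,t}=1$ and $P_k=4$. Both schemes then have $\psi_{k,t}=1$ and $c_t=2$, but $C_t=C$ equals $1$ for alignment and $2$ for full power.

As $\delta\to0$, we have $2R/\delta^2\to1$, while $B/\delta^2=1/(2C^2)$. Hence $\eta=1$ for small $\delta$, and the claimed bound, divided by $\delta^2$, tends to $1+1/(2C^2)$.

On the other hand, $w_1=\delta-\xi\sin\delta-\delta Z/2$, where $\xi\in[0,2]$ has mean $1$ and variance $\epsilon/2$, and $Z$ is an independent standard normal. By dominated convergence,

$$\frac{\sin^2w_0+\mathbb E\sin^2w_1}{\delta^2}\longrightarrow1+\mathbb E\Big(1-\xi-\frac Z2\Big)^2=\frac54+\frac\epsilon2 .$$

For alignment with $\epsilon=1$, the claim would give $7/4\le3/2$, so the learning rate must be restricted. For full power with $\epsilon=0$, it would give $5/4\le9/8$, so the extra factor $1/K^2$ cannot stand.

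**Example 2 (no second moment).** Interference in analog FL is sometimes modeled as heavy-tailed [9]. Suppose that $\|\nabla F\|\le L$ everywhere. Replace the Gaussian noise by independent zero-mean noise with a finite $p$-th moment, where $1<p\le2$. Then $\hat{\mathbf g}_t$ may have infinite variance. However, (2) holds with the remainder

$$\omega(\mathbf u)=\min\Big\{\frac\mu2\|\mathbf u\|^2,\;2L\|\mathbf u\|\Big\}\le\Big(\frac\mu2\Big)^{p-1}(2L)^{2-p}\|\mathbf u\|^p .$$

In the proof, use the last bound for the channel move and the quadratic bound for all other moves. This gives Theorem 2 with the same threshold and the same $m_t$, and with $\eta D$ replaced by

$$(\mu\eta)^{p-1}(4L)^{2-p}\sum_{t=0}^{T-1}\frac{\mathbb E\|\mathbf n_t\|^p}{c_t^p}.$$

Convergence of SGD under $p$-th moment assumptions is known [10]. The example serves only to show that the proof does not depend on the second moment of the aggregate.

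## V. Conclusion

The main bound of [1] follows from the smoothness inequality, applied separately to the signal, to each user's sampling error and to the channel noise. One inequality, (10) below, covers both biased and unbiased aggregation. As in [1], every local gradient must be an unbiased estimate of the global gradient, and we do not address heterogeneous data.

## Appendix: Proof of Theorems 1 and 2

Write $G_t=\mathbb E\|\mathbf g_t\|^2\le L^2$. By (4), $\mathbf w_{t+1}$ is reached from $\mathbf w_t$ by the successive moves

$$\mathbf u_0=-\eta s_t\mathbf g_t,\qquad \mathbf u_k=-\eta a_{k,t}(\mathbf g_{k,t}-\mathbf g_t)\ \ (1\le k\le K),\qquad \mathbf u_{K+1}=-\frac{\eta}{c_t}\mathbf n_t .$$

Apply (2) to each move $\mathbf u_j$ at its starting point $\mathbf z_j=\mathbf w_t+\sum_{i<j}\mathbf u_i$. For $j=0$, the linear term is $-\eta s_t\|\mathbf g_t\|^2$. For $j\ge1$, the point $\mathbf z_j$ depends only on $\mathbf w_t$ and the $\mathbf g_{k,t}$ with $k<j$. By independence, $\mathbb E[\mathbf u_j\mid\mathbf z_j]=\mathbf 0$, so the linear term vanishes when we condition on $\mathbf z_j$. Expectations of $F$ are well defined because $F\ge F^*$, and chaining the $K+2$ inequalities gives

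$$\mathbb E F(\mathbf w_{t+1})\le\mathbb E F(\mathbf w_t)-\eta s_tG_t+\sum_{j=0}^{K+1}\mathbb E\Big[\frac\mu2\|\mathbf u_j\|^2\Big].\tag{9}$$

Term by term, using (3), the last sum is at most $\frac{\mu\eta^2}{2}\big(s_t^2G_t+\epsilon q_tG_t+dN_0/c_t^2\big)$. Iterating over $t$ and using $F(\mathbf w_T)\ge F^*$ yields

$$\sum_{t=0}^{T-1}\Big[2s_t-\mu\eta\,(s_t^2+\epsilon q_t)\Big]G_t\le\frac{2R}{\eta}+\eta D.\tag{10}$$

Under the hypotheses of Theorem 1, each bracket is at least $1$, which gives (6). Under those of Theorem 2, $\mu\eta\le1$, so each bracket is at least $m_t=2s_t(1-c_{t,\rm LB}/c_t)>0$, which gives (8). ∎
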